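\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\mcX}{\mathcal{X}}
\newcommand{\mcY}{\mathcal{Y}}
\newcommand{\mcZ}{\mathcal{Z}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]

\title{A Short Proof of the Invertibility Theorem\\ for Fair Representations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Invertibility Theorem of Kozdoba, Perets and Mannor states that any representation can be replaced, with equal fairness and no worse performance, by one in which every output comes from at most one input in each sensitive group. Its original proof splits the outputs inductively and is written for finite spaces.

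We prove the theorem in a single step. Next to the old output we record the true input and a decoy from the other group, drawn from that group's posterior. Invertibility holds by construction, fairness is read off a product formula, and the performance bound is Jensen's inequality. The argument covers continuous features without approximation. The same formula shows that, for finite features and any concave loss, the fairness-performance Pareto front is given exactly by a linear program.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A fair representation is a randomised encoding $Z$ of features $X$ and a sensitive attribute $A$ that is useful for predicting a target $Y$ but reveals little about $A$ \citep{zemel,madras}. The two aims compete, and the best performance available at each level of fairness forms the Pareto front. Computing this front means optimising over all encodings on all output spaces, so one first needs to restrict the search.

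The main theorem of \citet{kpm}, the Invertibility Theorem, provides such a restriction: it is enough to consider representations from which $X$ can be recovered once $A$ is known. Their proof takes an output with too many possible inputs and splits it in two with suitable weights. It verifies six claims about the probabilities before and after the split, treats separately the outputs reached by only one group, and concludes by induction. Infinite spaces are left to an approximation argument, which is not written out.

In this paper we define the invertible representation directly. Let $q_a(\cdot\mid z)$ be the distribution of $X$ given $Z=z$ and $A=a$. After computing $Z$, draw a \emph{decoy} $W$ from $q_{1-A}(\cdot\mid Z)$, and output
\begin{equation}
\label{eq:construction}
Z'=\begin{cases}(Z,X,W)&\text{if }A=0,\\ (Z,W,X)&\text{if }A=1.\end{cases}
\end{equation}
An observer who knows $A$ can read off $X$. An observer who does not know $A$ learns nothing new about it, because given $Z$ the two added entries have the distribution $q_0\otimes q_1$ in both groups. Finally, $Z'$ contains $Z$, so it predicts $Y$ at least as well.

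Our contributions are: \textbf{(a)} a proof of the Invertibility Theorem with no induction, no approximation and no computation of the posterior of $Y$; \textbf{(b)} as a by-product, an exact linear program for the Pareto front on finite feature spaces.

Section~\ref{sec:literature} reviews related work. Section~\ref{sec:structure} gives the setting and the theorem, Section~\ref{sec:lp} gives the linear program, and Section~\ref{sec:conclusion} concludes. The proofs follow in the Supplementary Material, where Section~\ref{sec:proof} is the entire proof of the theorem.

\section{Literature and Prior Work}
\label{sec:literature}

The setting and the theorem are due to \citet[Theorem 3.1]{kpm}, and theirs is the only written proof of it that we know. On finite spaces their splitting procedure, run to the end, yields the same weights as \eqref{eq:construction}. The gain is in the verification: once the final object is described as $Z$ with two samples attached, the intermediate representations and the claims about them are no longer needed.

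Closely related facts are known in the study of privacy. The functional representation lemma \citep[Appendix B]{egk} writes $X$ as a function of $A$ and of a variable independent of $A$. It was applied to privacy by \citet{shkel} and \citet{zos}, and to fair representations by \citet{zrs}. In particular, \citet{zos} show that when utility and leakage are mutual informations, an optimal release together with the secret determines the data. In economics, \citet{sy} show that the signals independent of $A$ are the garblings of reordered quantile signals, and relate these to couplings and optimal transport. This essentially covers perfect fairness. \citet{xz} allow leakage by joining a first signal with a second one that is conditionally independent of $A$. Our $Z'$ has this two-stage form.

One could therefore also deduce the Invertibility Theorem by applying the functional representation lemma, or the quantile signal, conditionally on $Z$. The cited result would then contain the main step. Written out, the quantile route orders the feature space, forms conditional distribution functions, randomises the rank of $X$ at their jumps, and checks that the rank is uniform and determines $X$. To keep finite representations finite it must also quantise the rank. The construction \eqref{eq:construction} needs none of these steps.

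The device behind \eqref{eq:construction} is classical, and we claim only its use for this theorem. Joining two distributions independently over a shared variable is the proof of the gluing lemma in optimal transport \citep{villani}. Keeping one value of $X$ for each value of $A$ is the response-function form of a functional representation \citep{bp}. \citet{zuo} combine factual and counterfactual samples in a representation, using a causal model and a different notion of fairness.

The program of Section~\ref{sec:lp} is a partial transport problem \citep{figalli}. The link between perfect fairness and transport appears in \citet{sy} and in \citet[Section B]{kpm}. For regression with squared loss and a total variation penalty, \citet{faust} obtain a transport problem in which pairs are either merged or left alone. We find the same structure for representations with any concave loss.

\section{Structure of Fair Representations}
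\label{sec:structure}

Section~\ref{sec:setting} fixes the definitions, and Section~\ref{sec:theorem} states the theorem and discusses its scope.

\subsection{Problem Setting}
\label{sec:setting}

The attribute $A$ takes values in $\{0,1\}$, with $\alpha_a=\PP(A=a)>0$, and the target $Y$ takes values in a finite set $\mcY$. The features $X$ take values in a standard Borel space $\mcX$, such as a finite set, $\RR^d$, or any Borel subset of a complete separable metric space. Other feature spaces are treated in Section~\ref{sec:general}.

A \emph{representation} is a random variable $Z$, in any measurable space $\mcZ$, that is drawn from a probability kernel $T_a(dz\mid x)$ when $(X,A)=(x,a)$, conditionally independently of the other variables of the problem. Write $\mu_a$ for the distribution of $Z$ given $A=a$. Let $f_a$ be its density with respect to a measure $\lambda$ dominating both, for example $\mu_0+\mu_1$, or the counting measure if $\mcZ$ is finite. Fix a continuous concave function $h$ on the simplex $\Delta_{\mcY}$ of distributions on $\mcY$. The unfairness and the loss of $Z$ are
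\[
D_{TV}(Z)=\frac12\int|f_0-f_1|\,d\lambda,
\qquad
E(Z)=\EE\,h\big(\PP(Y=\cdot\mid Z)\big).
\]
The former is the total variation distance between $\mu_0$ and $\mu_1$, and does not depend on $\lambda$.

A point $(x,a)$ is a \emph{parent} of $z$ if $T_a(\{z\}\mid x)>0$. Following \citet{kpm}, $Z$ is \emph{invertible} if every $z$ has at most one parent in each group. This condition says nothing about kernels without atoms, so we prove a stronger one. Call $Z$ \emph{decodable} if there are measurable maps $g_0,g_1:\mcZ\to\mcX$ such that
\[
T_a\big(\{z: g_a(z)=x\}\mid x\big)=1\qquad\text{for all }x\text{ and }a.
\]
A decodable representation is invertible, since the only possible parent of $z$ in group $a$ is $(g_a(z),a)$. On finite spaces the two notions agree.

\subsection{The Invertibility Theorem}
\label{sec:theorem}

\begin{theorem}
\label{thm:main}
For every representation $Z$ of $(X,A)$ on a space $\mcZ$, there is a decodable, and hence invertible, representation $Z'$ of $(X,A)$ on $\mcZ\times\mcX\times\mcX$ such that
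\begin{equation}
\label{eq:main}
E(Z')\le E(Z)\qquad\text{and}\qquad D_{TV}(Z')=D_{TV}(Z).
\end{equation}
\end{theorem}

Restricting to invertible representations thus leaves the Pareto front unchanged. The representation $Z'$ is the one in \eqref{eq:construction}. It is finite whenever $\mcX$ and $\mcZ$ are, and it depends on neither $Y$ nor $h$. Its properties are checked in Section~\ref{sec:proof}.

The same proof applies to any finite number of groups. One draws an independent decoy for each group other than $A$, and all pairwise total variation distances are preserved. Each output then has at most one parent per group. This cannot be lowered to two parents in total, as a remark in \citet[Section 3.3]{kpm} suggests: if $Z$ is constant then $Z'$ must be independent of $A$, so each output of positive probability has a parent in every group.

\section{The Pareto Front as a Linear Program}
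\label{sec:lp}

For finite $\mcX$, \citet{kpm} combine their theorem with an approximation lemma that allows $k$ outputs for each pair of parents. The result is a concave minimisation problem called MIFPO. The explicit form of $Z'$ simplifies this step as well. Nothing in this section is needed for Theorem~\ref{thm:main}.

Let $\beta_a(x)=\PP(X=x\mid A=a)$ and $\rho_a(x)=\PP(Y=\cdot\mid X=x,A=a)$. Let $E_*=\EE\,h(\rho_A(X))$ be the loss of the unprocessed data, and define the cost of merging $(u,0)$ with $(v,1)$ by
\[
c(u,v)=h\big(\alpha_0\rho_0(u)+\alpha_1\rho_1(v)\big)-\alpha_0h(\rho_0(u))-\alpha_1h(\rho_1(v)).
\]

\begin{proposition}
\label{prop:lp}
Let $\mcX$ be finite and $\gamma\in[0,1]$. The minimum of $E(Z)$ over all representations with $D_{TV}(Z)\le\gamma$ is attained, and equals the minimum of $E_*+\sum_{u,v}c(u,v)\pi(u,v)$ over all $\pi:\mcX^2\to[0,\infty)$ satisfying
\begin{equation}
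\label{eq:lp}
\sum_v\pi(u,v)\le\beta_0(u)\ \ \forall u,\qquad
\sum_u\pi(u,v)\le\beta_1(v)\ \ \forall v,\qquad
\sum_{u,v}\pi(u,v)\ge1-\gamma .
\end{equation}
\end{proposition}

It is therefore optimal to match a $1-\gamma$ fraction of each group with the other group as cheaply as possible, and to reveal the remaining inputs in full. The proof is in Section~\ref{sec:lp_proof}.

\section{Conclusions, Limitations, and Future Work}
\label{sec:conclusion}

The Invertibility Theorem follows from placing the true input next to one posterior sample from the other group. The resulting formula also turns the finite Pareto front problem into a linear program.

Like the original argument, ours requires an encoder that sees $A$. It also relies on a fairness measure that is unchanged when the same noise is appended in both groups, so it does not address measures tied to a prescribed geometry on the outputs. Proposition~\ref{prop:lp} is specific to two groups and to total variation. With many groups, the output space of our construction grows exponentially in their number, and we leave open how efficiently the front can then be computed.

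\appendix
\section*{Supplementary Material}

\section{Proof of Theorem \ref{thm:main}}
\label{sec:proof}

Let $q_a(\cdot\mid z)$ be the conditional distribution of $X$ given $Z=z$ and $A=a$, that is, a probability kernel with
\[
\PP(Z\in dz,\ X\in dx\mid A=a)=\mu_a(dz)\,q_a(dx\mid z).
\]
On finite spaces this is Bayes' rule, with $q_a(\cdot\mid z)$ an arbitrary distribution when $\mu_a(z)=0$. In general, a random element of a standard Borel space has a regular conditional distribution given any other random element \citep[Theorem 6.3]{kallenberg}.

\begin{proof}
Given $(X,A,Y,Z)$, draw $W\sim q_{1-A}(\cdot\mid Z)$ with fresh randomness. Set $Z'=(Z,X,W)$ if $A=0$, and $Z'=(Z,W,X)$ if $A=1$. Drawing $Z$ and then $W$ uses no input other than $(X,A)$, so $Z'$ is a representation.

\medskip\noindent\textbf{Invertibility.}
The maps $g_0(z,u,v)=u$ and $g_1(z,u,v)=v$ always return the input: $g_A(Z')=X$.

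\medskip\noindent\textbf{Fairness.}
Given $A=a$ and $Z=z$, the variables $X$ and $W$ are independent, with distributions $q_a(\cdot\mid z)$ and $q_{1-a}(\cdot\mid z)$. Hence, for both values of $a$, the distribution of $Z'$ given $A=a$ is
\begin{equation}
\label{eq:product}
\mu_a(dz)\,q_0(du\mid z)\,q_1(dv\mid z).
\end{equation}
This has density $f_a(z)$ with respect to $\lambda'=\lambda(dz)\,q_0(du\mid z)\,q_1(dv\mid z)$. Integrating out $u$ and $v$,
\[
D_{TV}(Z')=\frac12\int|f_0(z)-f_1(z)|\,d\lambda'=\frac12\int|f_0-f_1|\,d\lambda=D_{TV}(Z).
\]

\noindent\textbf{Performance.}
Let $p=\PP(Y=\cdot\mid Z')$. Since $Z$ is a coordinate of $Z'$, we have $\PP(Y=\cdot\mid Z)=\EE[p\mid Z]$. By Jensen's inequality,
\[
E(Z)=\EE\,h\big(\EE[p\mid Z]\big)\ge\EE\,h(p)=E(Z').\qedhere
\]
\end{proof}

\section{General Feature Spaces}
\label{sec:general}

\citet{kpm} state their theorem without conditions on $\mcX$. Two observations show that our standard Borel assumption loses nothing from their statement.

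First, with invertibility defined through parents, the statement holds for every measurable $\mcX$. Append to $Z$ an independent uniform variable on $[0,1]$. This changes neither $E$ nor $D_{TV}$, and no output has a parent, since every output has probability zero. Such a representation is never finite and does nothing to recover $X$, which is why Theorem~\ref{thm:main} is stated with decodability.

Second, the decodable version is false without some condition on $\mcX$. Partition $[0,1]$ into sets $B_0,B_1$ that both have outer Lebesgue measure one. Let $\mcX=[0,1]$, where the measurable sets are $(C_0\cap B_0)\cup(C_1\cap B_1)$ with $C_0,C_1$ Borel. Given $A=a$, let $X$ fall in such a set with probability $\mathrm{Leb}(C_a)$. This is well defined because $B_a$ has full outer measure. Take $\alpha_0=\alpha_1=1/2$, a binary $Y$ with $\PP(Y=1\mid X,A)=X$, and $h(1-t,t)=t(1-t)$. Let $Z$ be $X$, regarded as an element of $[0,1]$ with its Borel sets. Then $Z$ is uniform in both groups, so $D_{TV}(Z)=0$ and $E(Z)=1/6$.

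Now let $Z'$ be decodable with $D_{TV}(Z')=0$, so that it has the same distribution $\mu$ in both groups. Under $\mu$, each $g_a$ is distributed as $X$ given $A=a$. Thus $g_0\in B_0$ and $g_1\in B_1$ almost surely, and so $g_0\ne g_1$ almost surely. Since $\PP(Y=1\mid Z')=(g_0(Z')+g_1(Z'))/2$,
\[
E(Z')=\frac16+\frac14\int(g_0-g_1)^2\,d\mu>E(Z).
\]

\section{Proof of Proposition \ref{prop:lp}}
\label{sec:lp_proof}

\begin{proof}
The set \eqref{eq:lp} is compact and contains $\beta_0\otimes\beta_1$, so the linear program has a minimiser.

\medskip\noindent\textbf{From a matching to a representation.}
Let $\pi$ satisfy \eqref{eq:lp}. The outputs are the pairs $(u,v)\in\mcX^2$, together with a separate symbol for each input $(x,a)$. Send $(u,0)$ to the pair $(u,v)$ with probability $\pi(u,v)/\beta_0(u)$, and send $(v,1)$ to it with probability $\pi(u,v)/\beta_1(v)$, reading $0/0$ as $0$. With the remaining probability, send each input to its own symbol.

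Both groups give mass $\pi(u,v)$ to the pair $(u,v)$, and they share no other outputs. Hence $D_{TV}=1-\sum\pi\le\gamma$. The posterior of $Y$ is $\alpha_0\rho_0(u)+\alpha_1\rho_1(v)$ at the pair $(u,v)$, and $\rho_a(x)$ at the symbol of $(x,a)$. Writing $\pi_0,\pi_1$ for the marginals of $\pi$, the loss is
\[
\sum_{u,v}\pi(u,v)\,h\big(\alpha_0\rho_0(u)+\alpha_1\rho_1(v)\big)
+\sum_{a,x}\alpha_a\big(\beta_a(x)-\pi_a(x)\big)h(\rho_a(x))
=E_*+\sum c\,\pi .
\]

\noindent\textbf{From a representation to a matching.}
Let $D_{TV}(Z)\le\gamma$, and take $Z'$, $\lambda'$ and $p$ from Section~\ref{sec:proof}. As in the maximal coupling of $\mu_0$ and $\mu_1$, put $m=\min(f_0,f_1)$, and define
\[
\pi(u,v)=\int m(z)\,q_0(u\mid z)\,q_1(v\mid z)\,\lambda(dz).
\]
Since $m\le f_a$, the marginals of $\pi$ are bounded by $\beta_0$ and $\beta_1$. Its total mass is $\int m\,d\lambda=1-D_{TV}(Z)$. Thus $\pi$ satisfies \eqref{eq:lp}.

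By \eqref{eq:product}, $Z'$ has density $f=\alpha_0f_0+\alpha_1f_1$ with respect to $\lambda'$. At the output $(z,u,v)$, the input is $(u,0)$ or $(v,1)$, with probabilities $\alpha_0f_0/f$ and $\alpha_1f_1/f$. As $Y$ is independent of $Z'$ given the input, $\lambda'$-almost everywhere
\begin{align*}
f\,p&=\alpha_0f_0\,\rho_0(u)+\alpha_1f_1\,\rho_1(v)\\
&=m\,\big(\alpha_0\rho_0(u)+\alpha_1\rho_1(v)\big)+\alpha_0(f_0-m)\,\rho_0(u)+\alpha_1(f_1-m)\,\rho_1(v).
\end{align*}
The weights $m$, $\alpha_0(f_0-m)$ and $\alpha_1(f_1-m)$ are nonnegative and sum to $f$. The concavity of $h$ and the definition of $c$ therefore give
\[
f\,h(p)\ \ge\ m\,c(u,v)+\alpha_0f_0\,h(\rho_0(u))+\alpha_1f_1\,h(\rho_1(v)).
\]
Integrating against $\lambda'$ and using \eqref{eq:main}, we obtain $E(Z)\ge E(Z')\ge\sum c\,\pi+E_*$.
\end{proof}

\end{document}
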